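# A TELESCOPING PROOF OF LIPPMAN'S LIMIT THEOREM FOR CONTINUOUS TIME DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lippman showed that a continuous time Markov decision process is the limit of semi-Markov problems with increasingly frequent decisions, and that, when these problems are connected, a piecewise constant limit of their optimal actions is optimal. We give a short proof under his hypotheses: countable states, finite action sets, bounded transition rates, polynomially bounded rewards, and a moment condition on the jumps. The finite horizon results all follow from one telescoping sum, without coupling sample paths or solving the continuous time optimality equation. His bound on the number of switches holds when the actions are suitably ordered, and an example shows that it can fail for other orders.

## I. INTRODUCTION

In [6], Lippman approximated a continuous time decision problem $\mathcal P$ by problems $\mathcal P_N$ whose decision epochs form a Poisson process of rate $\Lambda_N\nearrow\infty$. Structure can often be established in $\mathcal P_N$ by induction, and his results transfer it to $\mathcal P$. For bounded transition rates, polynomially bounded rewards and a moment condition on the jumps, he proved that on a finite horizon the return of each policy converges, as does the optimal return (Theorem 2 and Lemma 3 of [6]). His main result, Theorem 4 of [6], assumes further that in each $\mathcal P_N$ and each state, every action is optimal on a set of consecutive periods. It concludes that a certain limit policy $\pi^*$ is optimal and piecewise constant, with no more switches in a state than there are actions.

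Our purpose is to prove these results more simply, under the same hypotheses. We follow the continuous time process and evaluate the *discrete* return functions along it, one period at a time. The resulting sum telescopes. Up to an error of order $1/\Lambda_N$, it says that a policy falls short of the optimal return of $\mathcal P_N$ by the accumulated amount by which its actions fail to be optimal in $\mathcal P_N$. Convergence of the returns and optimality of $\pi^*$ then take a few lines each.

One point in [6] needs correction. The policy $\pi^*$ breaks ties by an unspecified ordering of the actions. It is optimal and piecewise constant for every ordering, but the stated count of switches can fail for some. We prove a slightly better count for a suitable ordering, and a corrected count for all orderings.

The proof in [6] truncates the state space, compares sample paths using Chebyshev's inequality, and approximates measurable policies by step policies. Later work offers two other routes, both for more general models. Hordijk and van der Duyn Schouten [2, 3] study limits of discrete time policies through convergence of the induced processes or of their costs. The other route solves the continuous time optimality equation and verifies that its solution is the optimal return [8, 10, 13]. The discrete recursion is then treated as a difference scheme for that equation. This last step, in van Dijk and Hordijk [11], is the work closest to ours, and it already yields orders of convergence. Our argument needs no existence theorem for that equation, no verification theorem, and no convergence theorem for the scheme.

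Telescoping itself is an old device. It is the usual way to add up the local errors of a one-step method, and it underlies Miller's optimality criterion [8] and the performance difference identity of Kakade and Langford [4]. Here it is applied directly between $\mathcal P$ and $\mathcal P_N$.

Section II sets up the problems, and Section III contains the proof. Sections IV and V briefly treat the infinite horizon and the transfer of structure.

## II. NOTATION AND PROBLEM DEFINITION

The states are the nonnegative integers. In state $i$ an action $a$ is chosen from a finite set $A_i$. Reward then accrues at rate $r(i,a)$, and jumps to $j\ne i$ occur at rate $q(j|i,a)\ge0$. Put $q(i|i,a)=-\sum_{j\ne i}q(j|i,a)$. A decision rule $f$ selects one action for each state, and has reward vector $r(f)$ and rate matrix $Q(f)$. The discount rate is $\alpha\ge0$. Except in Section IV, the horizon $T$ is finite and **$t$ denotes the time remaining**.

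A policy $\pi$ specifies actions $\pi(i,t)\in A_i$, measurably in $t$, and $\pi(t)$ is its decision rule at $t$. It is *piecewise constant* if each $\pi(i,\cdot)$ is a step function with finitely many jumps, called *switches*. It is *connected* if, in each state, the times at which any one action is used form an interval.

The following hypotheses of [6] are in force throughout. In them $\Lambda>0$ and $K,b\ge0$ are constants, $m\ge0$ is an integer, and $w(i)=(i\vee1)^m$.

**Assumption 1:** $-q(i|i,a)\le\Lambda$.

**Assumption 2:** $|r(i,a)|\le Kw(i)$.

**Assumption 3:** $\sum_{j\ne i}(j\vee1)^n q(j|i,a)\le -q(i|i,a)(i+b)^n$ for $n=1,\dots,m$.

For vectors let $\|u\|=\sup_i|u(i)|/w(i)$, and for matrices use the associated norm $\|B\|=\sup_i\sum_j|B_{ij}|w(j)/w(i)$. Integrals and inequalities are taken entry by entry. Define
$$G(f)=Q(f)-\alpha I,\qquad H_fu=r(f)+G(f)u,\qquad Hu=\max_fH_fu,$$
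where the maximum is taken in each coordinate. The assumptions give $\|G(f)\|\le L:=\alpha+\Lambda+\Lambda(1+b)^m$. Hence
$$\|H_fu\|\le K+L\|u\|,\qquad \|H_fu-H_fu'\|\le L\|u-u'\|,\tag{1}$$
and the same bounds hold for $H$.

Fix a policy $\pi$. For $s\le t$, let $R(t,s)\ge0$ be $e^{-\alpha(t-s)}$ times its transition matrix from the moment when $t$ remains to the moment when $s$ remains. The only fact about the process that we need is Kolmogorov's forward equation, which is valid for bounded measurable rates (see [1, Section 4]). With discounting it reads
$$R(t,s)=I+\int_s^tR(t,x)G(\pi(x))\,dx.\tag{2}$$
Substituting (2) into itself $k$ times leaves a remainder with absolute row sums at most $((2\Lambda+\alpha)T)^k/k!$. Thus $R(t,s)$ is the sum of the iterated integrals of $G(\pi(\cdot))$, the $k$th of which has norm at most $(LT)^k/k!$. This and (2) give
$$\|R(t,s)\|\le e^{LT},\qquad\|R(t,s)-R(t,s')\|\le Le^{LT}|s-s'|.\tag{3}$$
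These bounds justify the interchanges of sums and integrals below. In problem $\mathcal P$, the return of $\pi$ and the optimal return are
$$V_t(\pi)=\int_0^tR(t,s)r(\pi(s))\,ds,\qquad V_t=\sup_\pi V_t(\pi).$$
A policy $\pi$ is *optimal* if $V_t(\pi)=V_t$ for all $t\le T$.

For each $N$ with $\Lambda_N:=2^N/T\ge\Lambda$, put
$$h=1/\Lambda_N,\qquad\delta=1/(\alpha+\Lambda_N),\qquad I_n=((n-1)h,\,nh].$$
Note that $0\le h-\delta\le Lh^2$. Problem $\mathcal P_N$ has $2^N$ periods of exponential length with rate $\Lambda_N$. Under rule $f$, a period has expected reward $\delta r(f)$, discount factor $\delta\Lambda_N$, and transition matrix $I+hQ(f)$. It therefore turns a continuation value $u$ into $u+\delta H_fu$.

When $n$ periods remain, a policy $\pi$ acts in $\mathcal P_N$ by using action $a$ in state $i$ with probability equal to the fraction of $I_n$ on which $\pi(i,\cdot)=a$. The $n$-period return of $\pi$ and the optimal $n$-period return are zero for $n=0$, and satisfy
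$$V_{n,N}(\pi)=V_{n-1,N}(\pi)+\frac\delta h\int_{I_n}H_{\pi(s)}V_{n-1,N}(\pi)\,ds,\tag{4}$$
$$V_{n,N}=V_{n-1,N}+\delta HV_{n-1,N}.\tag{5}$$

For $t\in I_n$, let $A_N(i,t)$ be the set of actions attaining the maximum in coordinate $i$ of (5). These are the actions optimal in $\mathcal P_N$ when $n$ periods remain. The sequence $\langle\mathcal P_N\rangle$ is *connected* if $\{t:a\in A_N(i,t)\}$ is an interval, possibly empty, for all $N$, $i$ and $a$.

Finally, $O(x)$ denotes a vector or matrix of norm at most $Cx$, where $C$ depends only on $K$, $L$ and $T$.

## III. FINITE HORIZON RESULTS

We first establish one estimate that applies to both (4) and (5). It yields the convergence of returns and a criterion for optimality. Connectedness is used only at the end, to construct $\pi^*$ and count its switches.

**LEMMA 1.** *Let $u_0=0$ and $u_n=u_{n-1}+\delta d_n$, where $\|d_n\|\le K+L\|u_{n-1}\|$ for $1\le n\le2^N$. Given a policy $\pi$, set*
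$$g(s)=d_n-H_{\pi(s)}u_{n-1}\qquad(s\in I_n).$$
*Then $\|g(s)\|\le2Ke^{LT}$, and for $0\le t\le T$ and $0\le k\le2^N$,*
$$u_k-V_t(\pi)=\int_0^tR(t,s)g(s)\,ds+O(h+|kh-t|).\tag{6}$$

*Proof:* Since $K+L\|u_n\|\le(1+Lh)(K+L\|u_{n-1}\|)$, we have $K+L\|u_n\|\le Ke^{LT}$ for all $n$. This gives the bound on $g$, and shows that $u_n$ and $d_n$ are $O(1)$. In particular $u_n-u_{n-1}=O(h)$, so it suffices to treat $k=\lfloor t/h\rfloor$.

Write $R_n=R(t,nh)$. For $1\le n\le k$, equation (2) gives $R_{n-1}=R_n+\int_{I_n}R(t,s)G(\pi(s))\,ds$. Hence
$$R_nu_n-R_{n-1}u_{n-1}-\int_{I_n}R(t,s)r(\pi(s))\,ds=\delta R_nd_n-\int_{I_n}R(t,s)H_{\pi(s)}u_{n-1}\,ds.$$
By (3), $\delta R_n=\int_{I_n}R(t,s)\,ds+O(h^2)$, so the right side is $\int_{I_n}R(t,s)g(s)\,ds+O(h^2)$. Summing over the $k\le T/h$ periods,
$$R_ku_k-\int_0^{kh}R(t,s)r(\pi(s))\,ds=\int_0^{kh}R(t,s)g(s)\,ds+O(h).$$
Finally, $R_k=I+O(h)$, and extending the two integrals from $kh$ to $t$ changes them by $O(h)$. Q.E.D.

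**THEOREM 2.** *For $0\le t\le T$ and $0\le k\le2^N$, and uniformly over policies $\pi$,*
$$V_{k,N}-V_t=O(h+|kh-t|),\qquad V_{k,N}(\pi)-V_t(\pi)=O(h+|kh-t|).$$
*In particular, $V_{k_N,N}\to V_t$ and $V_{k_N,N}(\pi)\to V_t(\pi)$ in norm whenever $k_N/\Lambda_N\to t$.*

*Proof:* By (1), Lemma 1 applies to both recursions. For (5), the function $g$ is
$$g_N(s)=HV_{n-1,N}-H_{\pi(s)}V_{n-1,N}\qquad(s\in I_n).\tag{7}$$
This is nonnegative for every policy, and is zero for a policy that uses a maximizing rule of (5) throughout each $I_n$. Since $R\ge0$, the first assertion follows from (6).

For (4), we have $\int_{I_n}g(s)\,ds=0$. So if $nh\le t$, then by (3),
$$\int_{I_n}R(t,s)g(s)\,ds=\int_{I_n}[R(t,s)-R(t,nh)]\,g(s)\,ds=O(h^2).$$
The incomplete period, if there is one, contributes $O(h)$. Thus the integral in (6) is $O(h)$. Q.E.D.

**LEMMA 3.** *Suppose that a policy $\pi$ satisfies, for each $i$ and almost every $s$,*
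$$\pi(i,s)\in A_N(i,s)\quad\text{for infinitely many }N.$$
*Then $\pi$ is optimal for $\mathcal P$.*

*Proof:* By Theorem 2 and (1), for each $s>0$ the vectors $g_N(s)$ in (7) converge in norm, to $HV_s-H_{\pi(s)}V_s$. For almost every $s$, each coordinate of $g_N(s)$ vanishes for infinitely many $N$, so the limit is zero. Theorem 2, (3) and (6) give
$$\|V_t-V_t(\pi)\|\le e^{LT}\int_0^t\|g_N(s)\|\,ds+Ch.$$
The right side tends to zero by bounded convergence. Q.E.D.

We next recall the policy $\pi^*$ of [6]. Let $D$ be the set of dyadic multiples of $T$ in $(0,T]$. By diagonalization, choose an infinite set $\mathcal N$ of indices such that, for every $i$ and every $t\in D$, the set $A_N(i,t)$ is the same for all large $N\in\mathcal N$. Call this nonempty set $\hat A_{i,t}$. Order each $A_i$, and extend the selection $\min\hat A_{i,t}$ from $D$ by left limits:
$$\pi^*(i,t)=\lim_{s\uparrow t,\ s\in D}\ \min\hat A_{i,s}\qquad(0<t\le T).$$
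The value at $t=0$ is immaterial.

**THEOREM 4.** *Suppose that $\langle\mathcal P_N\rangle$ is connected.*

*(a) For every ordering of the action sets, $\pi^*$ is well defined, piecewise constant and optimal for $\mathcal P$. It has at most $2(\operatorname{card}A_i-1)$ switches in state $i$.*

*(b) The action sets can be ordered so that $\pi^*$ is connected. It then has at most $\operatorname{card}A_i-1$ switches in state $i$.*

*Proof:* Fix $i$, and for $a\in A_i$ let
$$J(a)=\{t\in(0,T]:a\in A_N(i,t)\text{ for all large }N\in\mathcal N\}.$$
By connectedness, each $J(a)$ is an interval. For $t\in D$ we have $\hat A_{i,t}=\{a:t\in J(a)\}$, so these intervals cover $D$.

The endpoints of the nonempty intervals $J(a)$ number at most $2\operatorname{card}A_i$, and include $0$ and $T$. They cut $(0,T)$ into finitely many open pieces. On each piece the set $\{a:t\in J(a)\}$ is constant, and it is nonempty because $D$ is dense. Thus $\pi^*(i,\cdot)$ is well defined, and on each piece it equals the least element of that set. This gives the count in (a). It also shows that $\pi^*$ satisfies the hypothesis of Lemma 3, so $\pi^*$ is optimal.

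For (b), order $A_i$ so that $\inf J(a)$ is nondecreasing, with empty intervals last. Let $s<t$ lie in the open pieces, and put $a=\pi^*(i,s)$ and $a'=\pi^*(i,t)$. If $a'$ preceded $a$, then
$$\inf J(a')\le\inf J(a)<s<t\in J(a').$$
This would give $s\in J(a')$, contrary to the minimality of $a$. Hence $\pi^*(i,\cdot)$ is nondecreasing, and (b) follows. Q.E.D.

**REMARK 1.** Lemma 3 also covers the variant stated after Theorem 4 in [6]. Instead of connectedness, suppose that each $\mathcal P_N$ has an optimal policy $\pi_N$, constant on each $I_n$, with at most $B_i$ switches in state $i$, where $B_i$ does not depend on $N$. Pass to a subsequence along which, for each $i$, the list of successive actions is eventually constant and the switching times converge. Away from the limits of these times, $\pi_N(i,t)$ is eventually constant. The limit policy therefore has at most $B_i$ switches in state $i$, and it is optimal by Lemma 3.

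**REMARK 2.** The bound $\operatorname{card}A_i$ in [6] does not hold for every ordering. The following example plays no part in the proofs.

Take $\alpha=0$ and $T=8$. The states are $0$, the pairs $(\theta,k)$ with $\theta\in\{0,\dots,6\}$ and $k\ge1$, and absorbing states $k^*$ with reward rate $k^2$. In state $(\theta,k)$ there are two actions. One earns nothing and makes no jumps. The other earns at rate $-k\theta$, jumps to $(\theta,k+1)$ at rate $1$, and jumps to $k^*$ at rate $1/k$. Induction in (5) gives $V_{n,N}(k^*)=k^2nh$ and
$$V_{n,N}(\theta,k)=k\,y_n(\theta),\qquad y_n(\theta)=h\sum_{l=0}^{n-1}(lh-\theta)^+.$$
Indeed, with $n+1$ periods remaining, the two maximands are $0$ and $k(nh-\theta)$.

State $0$ has three actions. Action 3 earns at rate $1$ and jumps to each $(\theta,1)$ at rate $2$. Action $a\in\{1,2\}$ earns nothing and has the same jump rates, except that those for $\theta=p,\dots,p+4$, where $p=2(a-1)$, are changed by $1,-2,1,-1,1$. If the states are numbered in order of $k$, Assumptions 1–3 hold with $\Lambda=14$, $K=6$, $m=2$ and $b=8$. In particular, $1/h$ is an integer.

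With $n+1$ periods remaining, the maximand of action 3 exceeds that of action $a$ by
$$1-[y_n(p)-2y_n(p+1)+y_n(p+2)]+[y_n(p+3)-y_n(p+4)].$$
The first bracket is a Riemann sum for the tent of height one on $[p,p+2]$. It is at most $1$, with equality exactly when $nh\ge p+2$. The second bracket is nonnegative, and vanishes exactly when $nh\le p+3+h$. So $\langle\mathcal P_N\rangle$ is connected, and in state $0$,
$$J(1)=(2,3],\qquad J(2)=(4,5],\qquad J(3)=(0,8].$$
With the order $1<2<3$, the policy $\pi^*$ uses $3,1,3,2,3$ in turn. It makes four switches with three actions, which attains the bound in Theorem 4(a).

## IV. INFINITE HORIZON RESULTS

Now let $T=\infty$ and $\alpha>0$, put $\Lambda_N=2^N\Lambda$, and give $\mathcal P_N$ infinitely many periods. The next result is known [5, 6, 9]. We include it because the same comparison applies, this time with no error term. The change of weight in the proof is due to van Nunen and Wessels [12].

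**THEOREM 5.** *Problem $\mathcal P$ and all the $\mathcal P_N$ have the same optimal return, and one stationary policy is optimal for all of them.*

*Proof:* Let $\tilde w(i)=(i+c)^m$ with $c\ge1$. This weight defines a norm equivalent to $\|\cdot\|$. By the binomial theorem and Assumptions 1 and 3,
$$Q(f)\tilde w\le\Lambda\big((1+b/c)^m-1\big)\tilde w\le\tfrac\alpha2\tilde w$$
for all $f$, once $c$ is large. Consequently the map
$$u\mapsto u+\delta Hu=\delta\max_f\{r(f)+(\Lambda_NI+Q(f))u\}$$
is a contraction in the new norm, with modulus $\beta=(\Lambda_N+\alpha/2)/(\Lambda_N+\alpha)$. Its fixed point $v$ is the unique solution of $Hv=0$ of finite norm, so it does not depend on $N$. Choose $f$ with $H_fv=0$.

In $\mathcal P_N$, the expected discounted reward after $n$ periods is bounded in absolute value by a constant times $\beta^n\tilde w$, under any policy. Letting $n\to\infty$ in the $n$-period problems shows that $v$ is both the optimal return and the return of $f$.

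For $\mathcal P$, let $s$ now denote elapsed time, and let $R(s)$ be the discounted transition matrix of a policy $\pi$ over $[0,s]$. The forward equation gives $\frac d{ds}R(s)\tilde w\le-\frac\alpha2R(s)\tilde w$ almost everywhere, so $R(s)\tilde w\le e^{-\alpha s/2}\tilde w$. It also gives
$$v-R(\tau)v-\int_0^\tau R(s)r(\pi(s))\,ds=-\int_0^\tau R(s)H_{\pi(s)}v\,ds\ \ge\ 0,$$
with equality when $\pi\equiv f$. Let $\tau\to\infty$. Q.E.D.

## V. APPLICATIONS

We return to a finite horizon, with $t$ the time remaining. By Theorem 2, monotonicity or convexity of the functions $V_{n,N}$ in the state passes to $V_t$. Monotonicity of optimal actions passes to the limit as well, without connectedness and without extracting a subsequence.

**COROLLARY 6.** *Label the actions by real numbers. For each $N$, let $\pi_N$ be a policy with $\pi_N(i,t)\in A_N(i,t)$ for all $i$ and all $t>0$. Then $\bar\pi=\limsup_N\pi_N$ is optimal for $\mathcal P$. If every $\pi_N$ is nondecreasing, or every $\pi_N$ is nonincreasing, in $i$ or in $t$, then so is $\bar\pi$.*

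*Proof:* Upper limits preserve measurability and inequalities. Since $A_i$ is finite, $\bar\pi(i,t)=\pi_N(i,t)$ for infinitely many $N$, so Lemma 3 applies. Q.E.D.

**EXAMPLE. Service rate control.** Consider the M/M/1 queue in Example 2 of [6]. It has a linear holding cost and finitely many service rates, the faster ones being more expensive. Assumptions 1–3 hold with $m=b=1$. We take as given the discrete result of [7] used in that example: optimal rates in $\mathcal P_N$ can be chosen nondecreasing in the queue length, in the number of periods remaining, and in $1/\alpha$. Applying Corollary 6 for each $\alpha$ gives optimal policies for $\mathcal P$ whose rates are nondecreasing in the queue length, in the time remaining, and in $1/\alpha$.

## REFERENCES

1. Feinberg, E.A., M. Mandava and A.N. Shiryaev, "Sufficiency of Markov Policies for Continuous-Time Jump Markov Decision Processes," arXiv:2003.01342 (2020).

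2. Hordijk, A. and F.A. van der Duyn Schouten, "Discretization and Weak Convergence in Markov Decision Drift Processes," *Math. Oper. Res.*, 9, 112–141 (1984).

3. Hordijk, A. and F.A. van der Duyn Schouten, "Markov Decision Drift Processes; Conditions for Optimality Obtained by Discretization," *Math. Oper. Res.*, 10, 160–173 (1985).

4. Kakade, S. and J. Langford, "Approximately Optimal Approximate Reinforcement Learning," *Proc. 19th International Conference on Machine Learning*, 267–274 (2002).

5. Kakumanu, P., "Continuously Discounted Markov Decision Model with Countable State and Action Space," *Ann. Math. Stat.*, 42, 919–926 (1971).

6. Lippman, S.A., "Countable State Continuous Time Dynamic Programming with Structure," Working Paper No. 213, Western Management Science Institute, UCLA, April 1974. Published in *Operations Research*, 24, 477–490 (1976). Our citations refer to the working paper.

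7. Lippman, S.A., "Applying a New Device in the Optimization of Exponential Queuing Systems," *Operations Research*, 23, 687–710 (1975).

8. Miller, B.L., "Finite State Continuous Time Markov Decision Processes with a Finite Planning Horizon," *SIAM J. Control*, 6, 266–280 (1968).

9. Serfozo, R.F., "An Equivalence Between Continuous and Discrete Time Markov Decision Processes," *Operations Research*, 27, 616–620 (1979).

10. van Dijk, N.M., "On the Finite Horizon Bellman Equation for Controlled Markov Jump Models with Unbounded Characteristics: Existence and Approximation," *Stochastic Process. Appl.*, 28, 141–157 (1988).

11. van Dijk, N.M. and A. Hordijk, "Time-Discretization for Controlled Markov Processes," Parts I and II, *Kybernetika*, 32, 1–16 and 139–158 (1996).

12. van Nunen, J.A.E.E. and J. Wessels, "A Note on Dynamic Programming with Unbounded Rewards," *Management Science*, 24, 576–580 (1978).

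13. Wei, Q. and X. Chen, "Continuous-Time Markov Decision Processes with Finite-Horizon Expected Total Cost Criteria," arXiv:1408.5497 (2014).
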